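\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\def\X{\mathbb{X}}
\def\Y{\mathbb{Y}}
\def\A{\mathbb{A}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\T{\mathcal{T}}
\def\CVaR{{\rm CVaR}}

\begin{document}

\title{Optimizing Dynamically Augmented CVaR Is Undecidable\\ for MDPs Whose Static CVaR Is Easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Dynamically augmented Conditional Value-at-Risk (DCVaR) of Feinberg and Ding is a time consistent substitute for the static CVaR of a Markov Decision Process (MDP). This paper asks whether the substitution can turn an easy problem into a hard one. It considers finite discounted MDPs in which the only cost is a unit penalty paid at a failure, and the time to failure has a uniformly bounded median. For these MDPs the static CVaR can be minimized exactly in polynomial time for every horizon. For the DCVaR, at every fixed rational discount factor and tail risk level, no algorithm finds an optimal first action if the horizon is infinite, and recognizing such an action is EXPTIME-complete if the horizon is given in binary. The minimal DCVaR can be transcendental, and deciding whether it equals the minimal static CVaR is at least as hard as the Positivity problem for linear recurrences. These results follow from an exact formula for the gap between the two optimal values in a special family of MDPs.
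\end{abstract}

\section{Introduction}\label{s1}

Conditional Value-at-Risk (CVaR) measures a random cost by the mean of its worst outcomes, whose total probability $\alpha$ is called the tail risk level. For a Markov Decision Process (MDP), the CVaR of the total cost is known as the static CVaR. B\"auerle and Ott~\cite{BO} minimize it by adding a cost threshold to the state; see Muni et al.~\cite{Muni} for a recent version of this method. Chow et al.~\cite{CTMP}, building on a decomposition theorem of Pflug and Pichler~\cite{PP}, add the tail risk level instead. This leads to a game in which the Decision Maker (DM) selects actions and an adversary, called Nature, redistributes the risk level. Hau et al.~\cite{Hau} found that the value of this game can be strictly smaller than the minimal static CVaR, and Godbout and Durand~\cite{GD} analyzed the causes of this gap.

Feinberg and Ding~\cite{FD} showed that the value of the game is the minimum of another objective, the Dynamically augmented CVaR (DCVaR). Their Algorithm DCVaR runs an optimal policy once the value function is supplied. They name two drawbacks of the static CVaR, time inconsistency and computational complexity, and the DCVaR is designed to remove the first one. This paper asks what happens to the second one. The minimal DCVaR is a lower bound for the minimal static CVaR, it is the fixed point of a contraction, and, after scaling, it is concave in the added variable. One may therefore expect that it is never harder to find. \emph{Can passing from the static CVaR to the DCVaR turn an easy problem into a hard one?}

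The answer is yes, and it does not depend on any unproved hypothesis of complexity theory. We use a basic reliability model. A controlled system runs until it fails, a unit penalty is paid at that moment, and no other costs occur. The probability of a failure within a fixed number of steps is always at least $1/2$. For these MDPs, the complexity of deciding whether a given first action is optimal is as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Horizon & Static CVaR & DCVaR\\ \hline
finite, given in unary & polynomial & polynomial\\
finite, given in binary & polynomial & EXPTIME-complete\\
infinite & polynomial & undecidable\\ \hline
\end{tabular}
\end{center}
In addition, the minimal static CVaR is rational, while the minimal DCVaR can be transcendental. The hardness results concern exact optimization. The minimal DCVaR of these MDPs can be approximated within $2^{-k}$ in time polynomial in $k$ and in the size of the MDP.

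The reason for the difference can be seen in Algorithm DCVaR. Its step 2.2 updates a slope $u$ of the value function in the same way as the static method updates a threshold. In our model this update divides $u$ by the discount factor. So $u$ soon exceeds the largest possible cost, and later events do not matter for the static CVaR. However, step 2.1 allows a new slope to be chosen at a kink of the value function, and the new slope can be smaller. We build a cycle of four states on which these decreases outpace the discounting. The gap between the two optimal values is then given by a power series whose coefficients are the finite-horizon values of an arbitrary second MDP.

Earlier complexity results concern the static CVaR or expected costs. Meggendorfer~\cite{Meg} gave exact algorithms for the static CVaR in stochastic shortest path problems. Piribauer and Baier~\cite{PB} proved that, for integer costs of both signs, its threshold problem is at least as hard as the Positivity problem. Balaji et al.~\cite{Bal} proved EXPTIME-completeness of risk-neutral optimization with a horizon given in binary. Since the DCVaR and the static CVaR coincide for uncontrolled chains, any hardness result for such chains applies to both objectives and cannot separate them. We are not aware of an earlier separation. The encodings of computations that we use come from Siegelmann and Sontag~\cite{SS}, Balaji et al.~\cite{Bal}, and Akshay et al.~\cite{AAOW}. The new ingredient is the cycle and the resulting formula for the gap.

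The paper is organized as follows. Section~\ref{s2} gives the definitions. Section~\ref{s3} compares the optimality equations for the two objectives and proves the positive results. Section~\ref{s4} states the main result and the formula for the gap. Section~\ref{s5} describes value functions by sequences, and Section~\ref{s6} uses these sequences to prove the formula. Section~\ref{s7} proves the main result, and Section~\ref{s8} extends it to undiscounted shortest path problems. Appendix~\ref{a1} contains the encodings.

\section{Preliminaries: Static CVaR, DCVaR, and Failure MDPs}\label{s2}

Let $(\X,\A,A(\cdot),c,p)$ be an MDP with finite state and action sets, one-step costs $c(x,a,x')$, and rational transition probabilities $p(x'|x,a)$ written in binary. The tail risk level $\alpha$ and the discount factor $\beta$ are fixed rational numbers in $(0,1)$. An initial state $x$ and a policy $\pi$, which may be randomized and history dependent, define a probability $P_x^\pi$ and an expectation $\E_x^\pi$. For a horizon $N\le\infty$, the total cost is $Z_N:=\sum_{0\le t<N}\beta^tc(x_t,a_t,x_{t+1})$. We set $N-1:=\infty$ if $N=\infty$.

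According to Rockafellar and Uryasev~\cite{RU},
\begin{equation}\label{eRU}
\CVaR_\alpha(Z)=\min_{u\in\R}\{u+\alpha^{-1}\E(Z-u)^+\},
\end{equation}
and the minimum is attained at every $u$ with $P(Z>u)\le\alpha\le P(Z\ge u)$. The minimum of the static CVaR of $Z_N$ over all policies is denoted by $\CVaR_\alpha(Z_N;x)$.

We describe the game of \cite{CTMP} in the form called DRMDP1 in \cite{FD}. Its states are pairs $(x,y)\in\X\times[0,1]$, and initially $y=\alpha$. The DM selects $a\in A(x)$. Nature then selects numbers $y_{x'}\in[0,1]$ with $\sum_{x'}p(x'|x,a)y_{x'}=y$. With probability $p(x'|x,a)$ the next state is $(x',y_{x'})$, and the DM pays $y_{x'}c(x,a,x')$. The DCVaR of a policy for the DM is $\alpha^{-1}$ times the supremum of the expected total discounted payment over the optimal policies for Nature. The optimality equations are $V_0=0$ and
\begin{equation}\label{eQV}
\begin{aligned}
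Q_N(x,y,a)&=\max_{(y_{x'})}\sum_{x'\in\X}p(x'|x,a)\bigl[y_{x'}c(x,a,x')+\beta V_{N-1}(x',y_{x'})\bigr],\\
V_N(x,y)&=\min_{a\in A(x)}Q_N(x,y,a).
\end{aligned}
\end{equation}
They define a $\beta$-contraction in the supremum norm, whose fixed point is $V_\infty$. Let $A_N^*(x,y)$ be the set of minimizers in the second equation. We use three facts from \cite[Section 4, Lemma 7.1, and Appendix A]{FD}:
\begin{enumerate}[label=(F\arabic*)]
\item the functions $V_N$ and $Q_N$ are continuous and concave in $y$;
\item the minimal DCVaR is $v_N(x,\alpha)=V_N(x,\alpha)/\alpha$;
\item each player has a policy that always selects optimizers in \eqref{eQV}, and such a policy is optimal and remains optimal after every history.
\end{enumerate}
Against Nature's policy from (F3), a DM who starts with an action $a$ pays at least $Q_N(x,\alpha,a)$. The DM's policy from (F3) pays at most $V_N(x,\alpha)$ against every policy for Nature. Hence \emph{$A_N^*(x,\alpha)$ is exactly the set of actions with which a policy minimizing the DCVaR can start}. As in \cite{FD}, the gap is
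\[
\Delta_N(x,\alpha):=\CVaR_\alpha(Z_N;x)-v_N(x,\alpha).
\]

\begin{definition}
A \emph{failure MDP} is an MDP with an absorbing state $\dagger$ such that $c(x,a,x')=1$ if $x\ne\dagger=x'$, and $c(x,a,x')=0$ otherwise. Let $T$ be the epoch $t$ at which $x_t\ne\dagger=x_{t+1}$. The MDP has \emph{half-life at most $H$} if $P_x^\pi(T<H)\ge1/2$ for all $x\ne\dagger$ and all $\pi$.
\end{definition}

In a failure MDP, $Z_N=\beta^T$ if $T<N$, and $Z_N=0$ otherwise. Initial states are assumed to differ from $\dagger$.

\section{Static CVaR and Conjugate Value Functions}\label{s3}

Consider a failure MDP. Let $S_N(x,u):=\inf_\pi\E_x^\pi(Z_N-u)^+$, and let $S_N(x,u,a)$ be the same infimum over the policies that start with $a$. For a function $F(x,u)$, put
\[
\T_aF(x,u):=p(\dagger|x,a)(1-u)^++\beta\sum_{x'\ne\dagger}p(x'|x,a)F(x',u/\beta).
\]
Conditioning on the first transition gives the recursion of \cite{BO}:
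\begin{equation}\label{eS}
S_0(x,u)=(-u)^+,\qquad S_N(x,u,a)=\T_aS_{N-1}(x,u),\qquad S_N(x,u)=\min_aS_N(x,u,a).
\end{equation}

For a single random variable, $y\,\CVaR_y(Z)$ and $\E(Z-u)^+$ are conjugate functions; see Ogryczak and Ruszczy\'nski~\cite{OR}. This suggests the definitions
\[
W_N(x,u):=\max_{y\in[0,1]}\{V_N(x,y)-uy\},\qquad W_N(x,u,a):=\max_{y\in[0,1]}\{Q_N(x,y,a)-uy\}.
\]
All the functions $S_N$ and $W_N$ are nonincreasing and 1-Lipschitz in $u$, and the functions $W_N$ are convex. By (F1) and Fenchel duality,
\begin{equation}\label{einv}
Q_N(x,y,a)=\inf_{u\in\R}\{uy+W_N(x,u,a)\},\qquad y\in[0,1].
\end{equation}
The next lemma shows that \eqref{eQV} is the recursion \eqref{eS} with a convex envelope taken after every step. Let $G_N:=\{0\}\cup\{\beta^n:0\le n<N\}$.

\begin{lemma}\label{lW}
Let $x\ne\dagger$ and $1\le N\le\infty$.
\begin{enumerate}[label=(\roman*)]
\item $W_N(x,u,a)=\T_aW_{N-1}(x,u)$.
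\item The functions $W_N(x,\cdot,a)$ and $W_N(x,\cdot)$ have slope $-1$ on $(-\infty,0]$, vanish on $[1,\infty)$, and are affine between neighboring points of $G_N$. On $[0,1]$, the function $W_N(x,\cdot)$ is the greatest convex function that does not exceed $\min_aW_N(x,\cdot,a)$ at the points of $G_N$.
\item $W_N(x,u,a)\le S_N(x,u,a)$. Equality holds if only one action is available at each state reachable after the action $a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Maximization over $y$ removes the constraint that links the numbers $y_{x'}$ in \eqref{eQV}. Each of them can then be optimized separately. Since $V_{N-1}(\dagger,\cdot)=0$, this gives (i).

(ii) By \eqref{einv}, an affine function $u\mapsto b-uy$ lies below $W_N(x,\cdot,a)$ on $\R$ if and only if $y\in[0,1]$ and $b\le Q_N(x,y,a)$. So it lies below $U:=\min_aW_N(x,\cdot,a)$ if and only if $y\in[0,1]$ and $b\le V_N(x,y)$. Thus $W_N(x,\cdot)$ is the greatest convex minorant of $U$ on $\R$.

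Suppose that all $W_N(x,\cdot,a)$ have the three properties in the first sentence of (ii). Let $F$ be the greatest convex function on $[0,1]$ with $F\le U$ on $G_N$. It is affine between neighboring points of $G_N$, and therefore $F\le U$ on $[0,1]$. The convex function $(U(0)-u)^+$ lies below $U$ and equals $U$ at $0$ and at $1$. Hence $F=U$ at these two points, and the slopes of $F$ lie in $[-1,0]$. Extending $F$ by $U$ outside $[0,1]$ gives a convex minorant of $U$ on $\R$ that dominates every other one. So this extension is $W_N(x,\cdot)$. Since $W_0(x,u)=(-u)^+$, statement (ii) follows from (i) by induction for finite $N$. For $N=\infty$, the functions $W_\infty(x,\cdot,a)$ inherit the three properties by uniform convergence, and the same argument applies.

(iii) We have $W_0=S_0$ and $W_N(x,\cdot)\le\min_aW_N(x,\cdot,a)$, with equality if $A(x)$ is a singleton. So (iii) follows from (i) and \eqref{eS} by induction and passage to the limit.
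\end{proof}

\begin{theorem}\label{teasy}
Fix $H$ and consider failure MDPs with half-life at most $H$.
\begin{enumerate}[label=(\roman*)]
\item Let $n_0:=H\lceil\log_2(1/(1-\alpha))\rceil$. Under every policy, the static CVaR of $Z_N$ is the same for all $N$ with $n_0\le N\le\infty$. For every $N\le\infty$, the number $\CVaR_\alpha(Z_N;x)$ is rational. This number, an optimal Markov policy, and the set of optimal first actions can be computed in polynomial time, also when $N$ is infinite or given in binary.
\item For finite $N$, the numbers $Q_N(x,\alpha,a)$ are rational and can be computed in time polynomial in $N$ and in the size of the MDP. In addition, $|Q_N-Q_\infty|\le\beta^N$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Fix a policy and let $n$ be the least integer with $P_x^\pi(T\le n)\ge\alpha$. Since $P_x^\pi(T\ge jH)\le2^{-j}$, we have $n<n_0$. For all $N\ge n_0$, the minimum in \eqref{eRU} for $Z_N$ is attained at $u=\beta^n$, and $(Z_N-u)^+=(Z_{n_0}-u)^+$. This proves the first claim, so we may assume that $N\le n_0$. The values of $Z_N$ belong to $G_N$. Hence the minimal static CVaR among the policies starting with $a$ is $\min_{u\in G_N}\{u+S_N(x,u,a)/\alpha\}$. It is computed by at most $n_0$ steps of \eqref{eS} for each $u\in G_N$. The minimizers in \eqref{eS} form a Markov policy, because the threshold at epoch $t$ is the constant $u/\beta^t$. Decisions at the epochs $t\ge n_0$ can be arbitrary.

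(ii) By Lemma~\ref{lW}, one iteration applies the operators $\T_a$ and finds, for each state, the lower convex hull of at most $N+1$ points. Each value on the hull is a convex combination of two computed values, with weights that are ratios of differences of points of $G_N$. So one iteration multiplies a common denominator of all the values by an integer of polynomial length, which can be chosen the same for all iterations. All numbers thus have polynomial length. The infimum in \eqref{einv} is attained on $G_N$. Finally, $0\le V_\infty\le1$ because $W_\infty(x,1)=0$, and the error bound follows from the contraction property.
\end{proof}

\section{Formulation of the Main Result}\label{s4}

The \emph{Positivity problem} asks, for a rational square matrix $B$ and a rational vector $b$, whether the first coordinate of $B^kb$ is nonnegative for all $k\ge0$. Ouaknine and Worrell~\cite{OW} proved that it is decidable for recurrences of order at most five, and that decidability for order six would require major advances in Diophantine approximation.

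\begin{theorem}\label{tmain}
For all rational $\alpha,\beta\in(0,1)$ there are integers $H$ and $M$ such that the following statements hold for failure MDPs with half-life at most $H$ and at most two actions at each state.
\begin{enumerate}[label=(\roman*)]
\item No algorithm returns an element of $A^*_\infty(x,\alpha)$ for every such MDP with at most $M$ states. In particular, it is undecidable whether $a\in A^*_\infty(x,\alpha)$.
\item If $N$ is given in binary, then deciding whether $a\in A_N^*(x,\alpha)$ is EXPTIME-complete, even for MDPs with at most $M$ states.
\item For one of these MDPs, the minimal DCVaR $v_\infty(x,\alpha)$ is transcendental.
\item The Positivity problem reduces in polynomial time to deciding whether $\Delta_\infty(x,\alpha)=0$, even if only four states offer a choice of actions.
\end{enumerate}
If $\beta\le1/2$, one can take $H=8$.
\end{theorem}

Step 1 of Algorithm DCVaR selects an element of $A_N^*(x,\alpha)$. That algorithm takes the value function as an input, and statement (i) shows that for $N=\infty$ its first step cannot be carried out from the data of the MDP. Truncating the horizon does not help.

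\begin{corollary}
For each MDP in Theorem~\ref{tmain}, the inclusion $A_N^*(x,\alpha)\subseteq A^*_\infty(x,\alpha)$ holds for all sufficiently large $N$. However, no algorithm finds a finite $N$ with this property for every such MDP.
\end{corollary}

\begin{proof}
The inclusion follows from $Q_N\to Q_\infty$. An algorithm finding $N$, followed by the one from Theorem~\ref{teasy}(ii), would contradict Theorem~\ref{tmain}(i).
\end{proof}

For the static CVaR, the constant horizon $n_0$ suffices for all these MDPs.

Theorem~\ref{tmain} follows from a formula for the gap. A \emph{reward MDP} consists of a finite state set $\Y$, finite action sets, rational transition probabilities $\nu(z'|z,a)$, and a rational terminal reward $r_0:\Y\to[-1,1]$. Its finite-horizon values are given by
\[
r_{k+1}(z):=\max_a\sum_{z'\in\Y}\nu(z'|z,a)r_k(z'),\qquad k=0,1,\ldots.
\]

\begin{theorem}\label{tgap}
There are an integer $H$ and rational numbers $\bar v$, $C>0$, and $\gamma\in(0,1)$, depending only on $\alpha$ and $\beta$, with the following property. Given a reward MDP and states $z_1,\ldots,z_J\in\Y$, one can construct in polynomial time a failure MDP with half-life at most $H$ and a state $x$ with $A(x)=\{1,\ldots,J\}$ such that, for each $j$, the minimal static CVaR of $Z_\infty$ among the policies starting with $j$ is $\bar v$, and
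\begin{equation}\label{egap}
\frac{Q_\infty(x,\alpha,j)}{\alpha}=\bar v-C\,\Gamma(z_j),\qquad\text{where}\quad\Gamma(z):=\sup_{K\ge0}\sum_{k=1}^K\gamma^kr_k(z).
\end{equation}
This MDP has $O(|\Y|+J)$ states. They are $x$, the states in $\Y$ with their action sets, $4J$ states with two actions, and states with one action. If $\beta\le1/2$, then $H=8$.
\end{theorem}

In particular, $\Delta_\infty(x,\alpha)=C\,\Gamma(z_1)$ if $J=1$. For $\alpha=\beta=1/2$, the proof gives $\bar v=389/1152$, $C=1/960$, and $\gamma=1/448$.

\section{Properties of Profiles}\label{s5}

In this section $N=\infty$ and $\beta\le1/2$, and we write $W$ for $W_\infty$. Put
\[
\kappa:=2/\beta\ge4,\qquad m:=1/(2-\beta).
\]
The \emph{profile} of a state $x\ne\dagger$ is the sequence $f_x$ defined by
\begin{equation}\label{eprof}
W(x,\beta^n)=m-\beta^n+(1-m)\kappa^{-n}f_x(n),\qquad n=0,1,\ldots.
\end{equation}
The profile $f_{x,a}$ of an action is defined in the same way from $W(x,\beta^n,a)$. Every profile equals 1 at $n=0$. The normalization is chosen so that a system failing with probability $1/2$ at every step has the constant profile 1.

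Under \eqref{eprof}, affine functions of $u$ correspond to the sequences $c_12^n+c_2\kappa^n$, which we call \emph{affine}. Convex functions on $(0,1]$ correspond to the sequences satisfying
\begin{equation}\label{econv}
f(n+1)-(\kappa+2)f(n)+2\kappa f(n-1)\ge0,\qquad n\ge1,
\end{equation}
which we call \emph{convex}. Lemma~\ref{lW}(ii) and continuity of $W(x,\cdot,a)$ at 0 imply that
\begin{equation}\label{eenv}
f_x\ \text{is the greatest convex sequence below}\ \min_af_{x,a}.
\end{equation}
Since $2\kappa+1\ge\frac32(\kappa+2)$,
\begin{equation}\label{eband}
\text{every sequence with values in an interval $[b,3b/2]$, $b>0$, is convex.}
\end{equation}

We use two kinds of actions. An action is \emph{regular} if $p(\dagger|x,a)=1/2$. For such an action, let $\bar p(x'|x,a):=2p(x'|x,a)$, $x'\ne\dagger$, be the distribution of the next state given survival. Substituting \eqref{eprof} into Lemma~\ref{lW}(i) and using $m=(1+\beta m)/2$, we get
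\begin{equation}\label{ereg}
f_{x,a}(n)=\sum_{x'\ne\dagger}\bar p(x'|x,a)f_{x'}(n-1),\qquad n\ge1.
\end{equation}
The actions provided by the next lemma are called \emph{final}.

\begin{lemma}\label{lfinal}
Let $g$ be a nonnegative convex rational sequence with $g(0)=1$ and $g(n+4)=g(n)$ for $n\ge2$. By adding six states with one action each, one can create an action with the profile $g$. Starting with this action, or from any of the added states, the system fails within seven steps with probability at least $15/16$.
\end{lemma}

\begin{proof}
Put $\sigma_0:=1$ and
\[
\sigma_{n+1}:=m2^{-n}\bigl(g(n)-g(n+1)/\kappa\bigr),\qquad n\ge0.
\]
Then $\sigma_1\le m<1$, and \eqref{econv} says that $\sigma_n\ge\sigma_{n+1}$ for $n\ge1$. Also $\sigma_{n+4}=\sigma_n/16$ for $n\ge3$, so $\sigma_n\downarrow0$. Let the system fail at age $n$ with conditional probability $1-\sigma_{n+1}/\sigma_n$, or with probability 1 if $\sigma_n=0$, where the action is taken at age 0. These probabilities have period 4 for $n\ge3$. So states for the ages $1,\ldots,6$ suffice, and $P(T\ge n)=\sigma_n$. The last claim of the lemma follows from $\sigma_{n+7}\le\sigma_n/16$.

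Since $(1-\beta)m=1-m$, the following sum telescopes:
\[
\E(\beta^n-\beta^T)^+=\sum_{k\ge n}(\beta^k-\beta^{k+1})\sigma_{k+1}=(1-m)\kappa^{-n}g(n).
\]
For $n=0$ this gives $\E\beta^T=m$. Hence $\E(\beta^T-\beta^n)^+=m-\beta^n+(1-m)\kappa^{-n}g(n)$, and the profile is $g$ by Lemma~\ref{lW}(iii).
\end{proof}

\begin{lemma}\label{lcomp}
Let $\X'\subseteq\X\setminus\{\dagger\}$ be a set of states at which every action is either final, or regular with $\bar p(\X'|x,a)=1$. Let $g_x$, $x\in\X'$, be bounded convex sequences with $g_x(0)\le1$. Suppose that $g_x\le f_{x,a}$ for all final actions, and
\[
g_x(n)\le\sum_{x'\in\X'}\bar p(x'|x,a)g_{x'}(n-1),\qquad n\ge1,
\]
for all regular actions. Then $g_x\le f_x$ for all $x\in\X'$. In particular, $f_x\ge0$.
\end{lemma}

\begin{proof}
The sequences $\kappa^{-n}f_x(n)$ are bounded. So there is a least $\varepsilon\ge0$ such that $g_x(n)-f_x(n)\le\varepsilon\kappa^n$ for all $x\in\X'$ and $n\ge0$. The assumptions and \eqref{ereg} give $g_x(n)-\varepsilon\kappa^{n-1}\le f_{x,a}(n)$ for all $a$ and $n$. The left-hand side is a convex sequence, so by \eqref{eenv} it lies below $f_x$. Thus $\varepsilon\le\varepsilon/\kappa$, and $\varepsilon=0$. For the last claim, take $g_x=0$.
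\end{proof}

We now define the profiles used on the cycle. Consider the affine sequence
\[
\vartheta(j):=\frac{(\kappa^4-1)2^j-15\kappa^j}{8\kappa^4-15\kappa^3-8},\qquad j\in\mathbb{Z}.
\]
Every sequence $c_12^j+c_2\kappa^j$ with $c_2<0$ is unimodal, because its increments are $2^j[c_1+c_2(\kappa-1)(\kappa/2)^j]$ and the bracket decreases in $j$. We have
\begin{equation}\label{etheta}
0<\vartheta(4)=\vartheta(0)<\vartheta(1)<\vartheta(2)\le\tfrac34,\qquad\vartheta(3)=1.
\end{equation}
Indeed, $\vartheta(2)\le3/4$ is equivalent to $\kappa^2(8\kappa^2-45\kappa+60)\ge8$, which holds for $\kappa\ge4$. The remaining relations follow from substitution and unimodality. For $\beta=1/2$, the values at $j=0,1,2,3$ are $\frac29,\frac5{12},\frac{13}{18},1$.

For an integer $k$, which matters only modulo 4, put
\[
\theta_k(0):=1,\qquad\theta_k(n):=\vartheta\bigl((n-k)\bmod4\bigr),\quad n\ge1.
\]
The sequence $\theta_k$ is convex. To see this, first keep the periodic formula at $n=0$. Then \eqref{econv} is an equality unless $n\equiv k\pmod4$, and in that case its left-hand side is at least $2\kappa-(\kappa+2)>0$. Raising the initial term to 1 preserves \eqref{econv}.

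The next lemma shows that lowering $\theta_k$ at the index $k+3$ lowers its convex envelope at the smaller index $k+1$ by a fixed proportion.

\begin{lemma}\label{lcell}
Let $k\ge1$, let $g$ be a sequence with $g\ge3/4$, and let $f$ be the greatest convex sequence below $\min\{\theta_k,g\}$. Then
\[
f(k+1)=\vartheta(1)-\psi\,\bigl(1-g(k+3)\bigr)^+,\qquad\text{where}\quad\psi:=\frac{\kappa-2}{\kappa^3-8}.
\]
\end{lemma}

\begin{proof}
Put $h:=\min\{\theta_k,g\}$ and $d:=(1-g(k+3))^+\in[0,1/4]$, and consider the affine sequence
\[
\ell(j):=\vartheta(j)-d\,\frac{\kappa^j-2^j}{\kappa^3-8},\qquad j\in\mathbb{Z}.
\]
By \eqref{etheta}, $h(k+j)=\vartheta(j)$ for $j=0,1,2$, $h(k+3)=1-d$, and $h\ge\vartheta(0)$ everywhere. Thus $\ell(0)=h(k)$ and $\ell(3)=h(k+3)$. A convex function lies below its chords, so $f(k+1)\le\ell(1)$.

For the opposite inequality it suffices to show that $\ell(n-k)\le h(n)$ for all $n\ge0$. Since $\ell(j)\le\vartheta(j)$ for $j\ge0$, this holds for $k\le n\le k+3$. Furthermore, $\ell$ is unimodal, and $\ell(3)\ge3/4>\vartheta(0)=\ell(0)\ge\ell(4)$. Hence $\ell(j)\le\vartheta(0)$ for $j\le0$ and for $j\ge4$, which covers all other $n$.
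\end{proof}

\section{Proof of Theorem~\ref{tgap}}\label{s6}

\begin{proof}[Proof of Theorem~\ref{tgap}]
In Steps 1--3 we assume that $\beta\le1/2$. The probabilities listed for regular actions are the conditional probabilities $\bar p$.

\emph{Step 1: the reward MDP.} For each $z\in\Y$, create a state $\hat z$ with a single final action, whose profile equals $1-r_0(z)/5$ at $n=1$ and equals 1 at all other $n$. This is possible by \eqref{eband} and Lemma~\ref{lfinal}. Keep the states $z\in\Y$ with their actions, and make these actions regular, with
\[
\bar p(\hat z|z,a):=\tfrac12,\qquad\bar p(z'|z,a):=\tfrac12\nu(z'|z,a),\quad z'\in\Y.
\]
We claim that
\begin{equation}\label{ecomputer}
f_z(0)=f_z(1)=1,\qquad f_z(k+2)=1-\tfrac1{10}2^{-k}r_k(z),\quad k\ge0.
\end{equation}
Let $g_z$ be the sequence on the right-hand sides, and let $g_{\hat z}:=f_{\hat z}$. By the definition of $r_k$,
\[
g_z(n)=\min_a\sum_{x'}\bar p(x'|z,a)g_{x'}(n-1),\qquad n\ge1.
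\]
The sequences $g_z$ take values in $[4/5,6/5]$, so they are convex by \eqref{eband}. Lemma~\ref{lcomp} gives $g_z\le f_z$. The inequality $f_z(n)\le g_z(n)$ follows from \eqref{eenv} and \eqref{ereg} by induction on $n$.

\emph{Step 2: the cycle.} Fix $z\in\Y$. Create states $s_k$ and $\bar s_k$, where $k$ is taken modulo 4, and a state $e$. The state $e$ has a single final action with the constant profile 1. The state $\bar s_k$ has a single final action with the profile $(3-\theta_k)/2$, which takes values in $[1,3/2]$ and is therefore convex. The state $s_k$ has two actions:
\begin{itemize}
\item \emph{stop}, a final action with the profile $\theta_k$;
\item \emph{continue}, a regular action that leads to $s_{k+1}$, $\bar s_{k+1}$, $z$, and $e$ with probabilities $\frac18$, $\frac14$, $\frac18$, and $\frac12$, respectively.
\end{itemize}
Let $h_k$ be the profile of the action \emph{continue} at $s_k$. Then $h_k(0)=1$, and \eqref{ereg} gives
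\begin{equation}\label{econt}
1-h_k(n)=\tfrac18\bigl[\theta_{k+1}(n-1)-f_{s_{k+1}}(n-1)\bigr]+\tfrac18\bigl[1-f_z(n-1)\bigr],\qquad n\ge1.
\end{equation}
The profiles in \eqref{econt} are nonnegative by Lemma~\ref{lcomp}, and $\theta_{k+1}\le1$. Hence $h_k\ge3/4$.

For every integer $k\ge1$, put $d_k:=(1-h_k(k+3))^+\in[0,1/4]$. By \eqref{eenv} and Lemma~\ref{lcell},
\begin{equation}\label{eentry}
f_{s_k}(k+1)=\vartheta(1)-\psi d_k.
\end{equation}
Take $n=k+3$ in \eqref{econt}. Since $\theta_{k+1}(k+2)=\vartheta(1)$, formula \eqref{eentry} for $k+1$ and formula \eqref{ecomputer} yield
\[
d_k=\Bigl(\frac\psi8d_{k+1}+\frac{2^{-k}}{80}r_k(z)\Bigr)^+.
\]
Let $\gamma:=\psi/16$ and $D_k:=80(\psi/8)^kd_k$. Then $D_k=(D_{k+1}+\gamma^kr_k(z))^+$. Writing $R_K:=\sum_{k=1}^K\gamma^kr_k(z)$ and iterating, we obtain
\[
D_1=\max\{R_0,R_1,\ldots,R_{K-1},R_K+D_{K+1}\},\qquad K\ge1.
\]
Since $D_{K+1}\to0$, it follows that $D_1=\Gamma(z)$. As $D_1=10\psi d_1$, formula \eqref{eentry} becomes
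\begin{equation}\label{es1}
f_{s_1}(2)=\vartheta(1)-\Gamma(z)/10.
\end{equation}

\emph{Step 3: the initial state.} Build a separate cycle for each of $z_1,\ldots,z_J$, and let $\eta:=\min\{\alpha,1-\alpha\}$. With probability $\eta$, the action $j$ at the new state $x$ leads to the state $s_1$ of the $j$th cycle. With probability $1-\eta$, it leads to a deterministic path along which $T=3$. By Lemma~\ref{lW},
\[
\alpha u+W(x,u,j)=\alpha u+(1-\eta)(\beta^3-u)^++\eta\beta W(s_1,u/\beta).
\]
The function $u\mapsto\beta W(s_1,u/\beta)$ is nonincreasing and 1-Lipschitz, and $\eta\le\alpha\le1-\eta$. So the right-hand side is nonincreasing for $u\le\beta^3$ and nondecreasing for $u\ge\beta^3$. By \eqref{einv},
\[
Q_\infty(x,\alpha,j)/\alpha=\beta^3+(\eta\beta/\alpha)W(s_1,\beta^2).
\]
In view of \eqref{eprof} and \eqref{es1}, this is \eqref{egap} with
\[
\bar v:=\beta^3+\frac{\eta\beta}\alpha\Bigl[m-\beta^2+\frac{(1-m)\vartheta(1)}{\kappa^2}\Bigr],\qquad C:=\frac{\eta\beta(1-m)}{10\alpha\kappa^2}.
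\]

The same argument, applied to \eqref{eRU} and \eqref{eS}, shows that the minimal static CVaR among the policies starting with $j$ is $\beta^3+(\eta\beta/\alpha)S_\infty(s_1,\beta^2)$. Since $h_1(2)\ge3/4>\vartheta(1)=\theta_1(2)$, Lemma~\ref{lW}(iii) gives
\[
S_\infty(s_1,\beta^2,\mathit{continue})\ge W(s_1,\beta^2,\mathit{continue})>W(s_1,\beta^2,\mathit{stop})=S_\infty(s_1,\beta^2,\mathit{stop}).
\]
So this minimal static CVaR is $\bar v$.

A regular action causes an immediate failure with probability $1/2$, and Lemma~\ref{lfinal} applies to final actions and their added states. The initial state adds one step. Thus the half-life is at most 8. The claims about the states and the time of the construction hold by inspection.

\emph{Step 4: the case $\beta>1/2$.} Choose an integer $i$ with $\beta^i\le1/2$ and construct the MDP for the discount factor $\beta^i$. In front of each state other than $\dagger$, insert a deterministic path of $i-1$ new states, and redirect all transitions into that state to the beginning of the path. Now use the discount factor $\beta$. The distributions of $Z_\infty$ do not change. At the old states, the equations \eqref{eQV} for $N=\infty$ reduce to the old equations, so $V_\infty$ and $Q_\infty$ do not change either. The half-life is at most $8i$.
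\end{proof}

\section{Proof of Theorem~\ref{tmain}}\label{s7}

We use deterministic machines with a finite control and two binary stacks. They simulate one-tape Turing machines with a constant slowdown. For a machine with two marked control states, let $o_t=1$ if it is in the first marked state after $t$ steps, $o_t=-1$ if it is in the second one, and $o_t=0$ otherwise.

\begin{proof}[Proof of Theorem~\ref{tmain}]
Given a machine and an input word, apply Theorem~\ref{tgap} with $J=2$ to the reward MDP from Lemma~\ref{lmachine}. The number of states depends on the machine but not on the word. Since $r_k\ge0$, each $\Gamma(z_j)$ is the sum of the whole series. So \eqref{egap} and Lemma~\ref{lmachine} give
\begin{equation}\label{ediff}
Q_\infty(x,\alpha,2)-Q_\infty(x,\alpha,1)=C'\sum_{t=0}^\infty\delta^to_t,\qquad C':=\frac{\alpha C\gamma}2,\quad\delta:=\Bigl(\frac\gamma L\Bigr)^4.
\end{equation}
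In (i) and (ii), the first marked state is the accepting state, the second one is the rejecting state, and both are absorbing. Then $A^*_\infty(x,\alpha)=\{1\}$ if the word is accepted, and $A^*_\infty(x,\alpha)=\{2\}$ if it is rejected.

(i) Take a machine that, on an input $w$, runs the program with the code $w$ on the word $w$. Suppose that an algorithm always returns an element of $A^*_\infty(x,\alpha)$. Consider the program that builds the MDP for its input, runs this algorithm, rejects if the answer is 1, and accepts if the answer is 2. On its own code, this program accepts if and only if it rejects, although it always halts. This is a contradiction.

(ii) Membership in EXPTIME follows from Theorem~\ref{teasy}(ii). For hardness, take a machine that decides an EXPTIME-complete language within $\tau=2^{q(|w|)}$ steps, where $q$ is a polynomial. The absolute value of \eqref{ediff} is at least $C'\delta^\tau$. There is an integer $K$, independent of $w$, such that $2\beta^N<C'\delta^\tau$ for $N:=K\tau$. By Theorem~\ref{teasy}(ii), the difference $Q_N(x,\alpha,2)-Q_N(x,\alpha,1)$ has the same sign as \eqref{ediff}. Hence $1\in A_N^*(x,\alpha)$ if and only if $w$ is accepted. The MDP and the binary expansion of $N$ are computed from $w$ in polynomial time.

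(iii) Take a machine that repeatedly replaces a word of length $l$ by a word of length $2^l$, in time polynomial in $2^l$, and visits the first marked state once after each replacement. It never visits the second marked state. The times $t_1<t_2<\cdots$ of the visits satisfy $t_{i+1}/t_i\to\infty$. Let $b$ be the denominator of $\delta$. The $i$th partial sum of $\sum_i\delta^{t_i}$ is a fraction with denominator $b^{t_i}$, and the remainder is positive and at most $\delta^{t_{i+1}}/(1-\delta)$. For every $n$, this remainder is smaller than $(b^{t_i})^{-n}$ when $i$ is large. So the sum is a Liouville number, and it is transcendental. By \eqref{ediff}, $Q_\infty(x,\alpha,j)$ is transcendental for at least one $j$. Deleting the other action at $x$ gives the required MDP.

(iv) Apply Theorem~\ref{tgap} with $J=1$ to the reward MDP from Lemma~\ref{lpos}, which has one action at each state. Only the four states of the cycle offer a choice, and $\Delta_\infty(x,\alpha)=C\,\Gamma(z_1)$. By Lemma~\ref{lpos}, this number is zero if and only if the answer to the given instance of the Positivity problem is yes.
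\end{proof}

Statement (i) rests on comparing two DCVaR values with each other. The proof does not show that comparing one such value with a rational number, or with the minimal static CVaR, is undecidable for failure MDPs. For these two questions we have only the lower bound in (iv).

\section{Extension to Shortest Path Problems}\label{s8}

The separation also holds without discounting. Let $\beta=1$, let $\dagger$ be an absorbing goal state, and let a transition cost 1 unless it enters $\dagger$, in which case it costs 0. Then $Z_\infty=T$. We call this a \emph{shortest path MDP} and define the half-life as before. If the half-life is at most $H$, then $\E_x^\pi T\le2H$, and iterating \eqref{eQV} gives
\[
|V_{N+k}-V_N|\le2H\max_{x,\pi}P_x^\pi(T\ge N)\le2H\,2^{-\lfloor N/H\rfloor}.
\]
So $V_N$ and $Q_N$ converge uniformly to a solution $V_\infty,Q_\infty$ of \eqref{eQV}. We define $v_\infty$, $A^*_\infty$, and $\Delta_\infty$ by these limits.

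\begin{theorem}
Fix a rational $\alpha\in(0,1)$. For shortest path MDPs with half-life at most 8, the minimal static CVaR of $Z_\infty$ is rational, and it can be computed in polynomial time together with an optimal policy. Statements (i), (iii), and (iv) of Theorem~\ref{tmain} hold for these MDPs.
\end{theorem}

\begin{proof}
The recursion \eqref{eS} and Lemma~\ref{lW} hold, with the same proofs, for
\[
\T_aF(x,u):=p(\dagger|x,a)(-u)^++\sum_{x'\ne\dagger}p(x'|x,a)F(x',u-1).
\]
Here $G_N$ is replaced by the nonnegative integers, the interval $[0,1]$ is replaced by $[0,\infty)$, and the functions tend to 0 at infinity instead of vanishing on $[1,\infty)$.

The static problem is solved as in \cite{Meg}. The numbers $S_\infty(x,0)=\min_\pi\E_x^\pi T$ are found by linear programming, and the recursion gives $S_\infty(x,n)$ for $n=1,2,\ldots$. Under every policy, the minimum in \eqref{eRU} is attained at a nonnegative integer $n\le8\lceil\log_2(1/\alpha)\rceil$.

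For the DCVaR, we list the changes in Sections~\ref{s5} and~\ref{s6}. Define profiles by $W(x,n)=\frac123^{-n}f_x(n)$. The affine sequences are now $(c_1+c_2n)3^n$, and they are unimodal if $c_2<0$. Convexity means that $f(n+1)-6f(n)+9f(n-1)\ge0$, so \eqref{eenv} and \eqref{eband} hold. Call an action regular if $p(\dagger|x,a)=2/3$, and put $\bar p:=3p$. Then \eqref{ereg} holds.

In Lemma~\ref{lfinal}, take $\sigma_{n+1}:=\frac123^{-n}(g(n)-g(n+1)/3)$. Then $\sigma_{n+4}=\sigma_n/81$ for $n\ge3$, and $\E(T-n)^+=\sum_{k\ge n}\sigma_{k+1}=\frac123^{-n}g(n)$. On a set $\X'$ as in Lemma~\ref{lcomp}, every policy has $\E T=1/2$, since this is so for final actions and $\frac13(1+\frac12)=\frac12$. Hence all profiles on $\X'$ equal 1 at $n=0$, and the proof of Lemma~\ref{lcomp} applies with 3 in place of $\kappa$.

Take $\vartheta(j):=(81-20j)3^j/567$. Its values at $j=0,\ldots,4$ are $\frac17,\frac{61}{189},\frac{41}{63},1,\frac17$. So \eqref{etheta} holds, and the sequences $\theta_k$ are convex. Lemma~\ref{lcell} holds with $\ell(j):=\vartheta(j)-d\,j3^j/81$ and $\psi:=1/27$.

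Steps 1 and 2 of Section~\ref{s6} are unchanged. In Step 3, $W(x,u,j)=(1-\eta)(3-u)^++\eta W(s_1,u-1)$, and the minimum is attained at $u=3$. This proves Theorem~\ref{tgap} with $\bar v=3+\eta\vartheta(1)/(18\alpha)$, $C=\eta/(180\alpha)$, and $\gamma=1/432$. The proofs of (i), (iii), and (iv) in Section~\ref{s7} use only that theorem and Appendix~\ref{a1}.
\end{proof}

\appendix
\section{Results on Reward MDPs Used in this Paper}\label{a1}

The constructions in this appendix adapt known ones, and proofs are included for completeness. The encoding of stacks is due to Siegelmann and Sontag~\cite{SS}. Balaji et al.~\cite{Bal} simulate subtraction in value iteration by working with differences of values, and Akshay et al.~\cite{AAOW} embed linear recurrences in Markov chains.

Let $B$ be a rational $d\times d$ matrix, and let $L\ge1$ be an integer with $\sum_j|B_{ij}|\le L$ for all $i$. Consider states $i^+$ and $i^-$, $1\le i\le d$, and an absorbing state with terminal reward 0. Let the distribution $\nu_i^+$ assign probability $(B_{ij})^+/L$ to $j^+$, probability $(-B_{ij})^+/L$ to $j^-$, and the remaining probability to the absorbing state. Let $\nu_i^-$ be the same distribution with each $j^+$ and $j^-$ interchanged.

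\begin{lemma}\label{lmachine}
For each two-stack machine with two marked control states, there are an integer $L\ge1$ and a reward MDP, with at most two actions at each state and with two distinguished states $z_1,z_2$, that have the following property. From an input word one can compute in polynomial time a terminal reward $r_0$ with values in $[0,1]$ such that
\[
r_k(z_1)-r_k(z_2)=\begin{cases}\frac12L^{-4t}o_t,&\text{if }k=4t+1,\\ 0,&\text{if }k\not\equiv1\pmod4.\end{cases}
\]
\end{lemma}

\begin{proof}
Encode a stack with bits $b_1,\ldots,b_l$, listed from the top, by $\omega:=\sum_i(2b_i+1)4^{-i}\in[0,1)$. The indicator that the stack is nonempty is $(4\omega)^+-(4\omega-1)^+$. The indicator that its top bit is 1 is $(4\omega-2)^+-(4\omega-3)^+$. Pushing and popping a bit $b$ are the affine maps $\omega\mapsto(\omega+2b+1)/4$ and $\omega\mapsto4\omega-2b-1$. Represent a configuration by the vector consisting of the constant 1, the indicators of the control states, and the codes $\omega_1,\omega_2$ of the stacks.

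One step of the machine is a composition of four layers, each of which applies a rational linear map and then takes positive parts. A layer can also copy any coordinate, since all coordinates are nonnegative. The first layer computes $(4\omega_i-j)^+$ for $i=1,2$ and $j=0,\ldots,3$. Call a \emph{situation} a triple $\varsigma$ consisting of a control state and the two top symbols, each of which is 0, 1, or ``empty.'' The second layer computes the indicator $\chi_\varsigma$ of each situation as $(\chi'+\chi''+\chi'''-2)^+$, where $\chi',\chi'',\chi'''$ are the indicators of its three components. The third layer computes $(\ell_{\varsigma,i}(\omega_i)-4(1-\chi_\varsigma))^+$, where $\ell_{\varsigma,i}$ is the affine map applied to stack $i$ in the situation $\varsigma$. Since $\ell_{\varsigma,i}\le3$ on $[0,1]$, this number is the new code if $\chi_\varsigma=1$, and it is 0 otherwise. The fourth layer forms the new configuration by summing over situations.

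Arrange the four linear maps in a cyclic block matrix $B$. Let $\xi_0$ contain the initial configuration in the first block and zeros in the other blocks, and let $\xi_{k+1}:=(B\xi_k)^+$. The first block of $\xi_k$ is the configuration after $t$ steps if $k=4t$, and it is zero for all other $k$. Number the coordinates so that the indicators of the marked states in this block are the coordinates 1 and 2.

At the state $i^+$, allow two actions with the distributions $\nu_i^+$ and $\nu_i^-$. At $i^-$, allow only $\nu_i^-$. Put $r_0(i^+):=\xi_0(i)$ and $r_0(i^-):=0$. Then
\[
r_{k+1}(i^+)-r_{k+1}(i^-)=\frac1L\Bigl(\sum_jB_{ij}\bigl[r_k(j^+)-r_k(j^-)\bigr]\Bigr)^+,
\]
and therefore $r_k(i^+)-r_k(i^-)=L^{-k}\xi_k(i)$. Finally, let $z_1$ move to $1^+$ or $2^-$ with equal probabilities, let $z_2$ move to $1^-$ or $2^+$ with equal probabilities, and put $r_0(z_1):=r_0(z_2):=0$. Then $r_{k+1}(z_1)-r_{k+1}(z_2)=\frac12L^{-k}(\xi_k(1)-\xi_k(2))$.
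\end{proof}

\begin{lemma}\label{lpos}
Fix a rational $\gamma\in(0,1)$. From an instance of the Positivity problem one can construct in polynomial time a reward MDP with one action at each state and a state $z_1$ such that $\Gamma(z_1)=0$ if and only if the answer to the instance is yes.
\end{lemma}

\begin{proof}
Let $w_k$ be the first coordinate of $B^kb$. We may assume that $w_0=0$, by adding a new first coordinate that starts at 0 and copies the old first coordinate. After scaling, we may also assume that $|b_i|\le1$ for all $i$. Let $i^\pm$ move according to $\nu_i^\pm$, and put $r_0(i^\pm):=\pm b_i$. Then $r_k(1^\pm)=\pm L^{-k}w_k$.

Let $r_0(z_1):=0$. From $z_1$, move to $1^+$ with probability $1/(1+\gamma)$, and otherwise move according to $\nu_1^-$. For $k\ge1$,
\[
\gamma^kr_k(z_1)=\frac{\gamma^k}{1+\gamma}\bigl[r_{k-1}(1^+)+\gamma r_k(1^-)\bigr]=\frac\gamma{1+\gamma}\Bigl[\Bigl(\frac\gamma L\Bigr)^{k-1}w_{k-1}-\Bigl(\frac\gamma L\Bigr)^kw_k\Bigr].
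\]
The sum over $1\le k\le K$ is $-\frac\gamma{1+\gamma}(\gamma/L)^Kw_K$. Hence $\Gamma(z_1)=0$ if and only if $w_K\ge0$ for all $K$.
\end{proof}

\end{document}
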